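\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Go}{\mathsf{go}}
\newcommand{\Stop}{\mathsf{stop}}

\title{Monte Carlo UCB Converges on Almost Every MDP, but Not on All}
\author{Claude}
\date{Autonomous unpublished manuscript}

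\begin{document}
\maketitle

\begin{abstract}
One of the simplest methods in reinforcement learning is to run UCB at every state and average the returns of complete episodes. This method, \emph{Monte Carlo UCB}, is the UCT planning algorithm with statistics shared among all paths to a state. Existing analyses argue backward along an ordering of the states. Dong, Wang and Ross (2022) left general episodic Markov decision processes (MDPs) open and conjectured that convergence can fail.
We settle the question for first-visit returns and Gaussian rewards. Our main result is that Monte Carlo UCB finds the optimal policy almost surely, with logarithmic regret along each sample path, on every irreducible MDP without ties in value. This covers Lebesgue-almost every MDP and every exploration constant. The conjecture is nevertheless true: on a four-state MDP that is not irreducible, the algorithm settles on a suboptimal policy with positive probability, whatever the exploration constant.
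\end{abstract}

\section{Introduction}
Monte Carlo control estimates the value of an action by averaging the returns that followed it \citep{sutton2018}. It needs neither a model nor Bellman backups. Combined with the UCB rule of \citet{auer2002}, it gives UCT \citep{kocsis2006}, the standard form of Monte Carlo tree search. When a state can be reached along several paths, it is common to keep one set of statistics per state \citep{childs2008}. Following \citet{dong2022}, we call the resulting algorithm \emph{Monte Carlo UCB} (MC-UCB).

The method is easy to state but hard to analyze. Each estimate mixes returns collected under all past policies, and nothing is ever forgotten. In a tree, one can show that the last decisions settle first and then work toward the root. If the optimal policy revisits states, there is no last decision, and each state learns from returns that depend on what the others have learned from it. For Monte Carlo policy iteration, such feedback can produce permanent oscillation when states are updated at unequal rates \citep[Example 5.12]{bertsekas1996}. In MC-UCB the update rates differ by unbounded factors.

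\citet{dong2022} study MC-UCB on MDPs whose optimal policy never revisits a state. They pose convergence on general episodic MDPs as an open question, and conjecture that, unlike Q-learning, MC-UCB does not always converge. We answer this question through three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Convergence on almost every MDP.} On every irreducible MDP with Gaussian rewards and no ties, MC-UCB almost surely identifies the optimal policy and deviates from it in only $O(\ln T)$ of the first $T$ episodes (Theorem~\ref{thm:main}). To our knowledge, this is the first convergence result for the algorithm that allows cycles under the optimal policy.
\item \textbf{A proof of the conjecture.} We give a four-state MDP on which MC-UCB converges to the wrong policy with positive probability, for every exploration constant (Theorem~\ref{thm:fail}). Irreducibility therefore cannot be dropped from Theorem~\ref{thm:main}.
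\item \textbf{MC-UCB as policy iteration.} We replace backward induction by a monotonicity principle. Over suitable long periods, the value of the policy in use is asymptotically nondecreasing at all states at once. This forces a single policy to dominate the data, after which the algorithm can perform a policy improvement step (Propositions~\ref{prop:settle}--\ref{prop:improve}).
\end{enumerate}
Cycles alone thus do not prevent MC-UCB from converging. The failure we exhibit comes from cycles through states that are reached only by exploring.

\section{Problem setup}\label{sec:setup}
\textbf{Episodic environment.}
An MDP has finite state and action sets $\cS$ and $\cA$, with $|\cA|\ge2$, and an arbitrary initial distribution. Action $a$ in state $s$ leads to $s'$ with probability $P(s'\mid s,a)$ and ends the episode with the remaining probability. It yields an independent reward with law $\cN(r(s,a),\sigma^2)$, where $\sigma>0$. Let $\Pi$ be the set of maps $\pi:\cS\to\cA$. We assume that episodes end almost surely under every $\pi\in\Pi$. We write $V^\pi$ and $Q^\pi$ for the usual expected total rewards, and $V^*$ and $Q^*$ for their optimal values.

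\textbf{Monte Carlo UCB.}
Episode $t=1,2,\dots$ follows a policy $\pi_t\in\Pi$. Let $I_t(s)$ indicate that it visits $s$, and let $G_t(s)$ be the total reward from the first visit onward. Action $a$ is \emph{selected} at $s$ if $\pi_t(s)=a$. It is \emph{played} if $s$ is also visited, which we indicate by $I_t(s,a)$. Define
\[
N_t(s,a)=\sum_{u<t}I_u(s,a),\qquad N_t(s)=\sum_aN_t(s,a),\qquad \hQ_t(s,a)=\frac{\sum_{u<t}I_u(s,a)G_u(s)}{N_t(s,a)}.
\]
Given an exploration constant $\theta>0$, the algorithm selects
\begin{equation}\label{eq:alg}
\pi_t(s)\in\operatorname*{arg\,max}_aU_t(s,a),\qquad U_t(s,a)=\hQ_t(s,a)+\theta\sqrt{\frac{\ln N_t(s)}{N_t(s,a)}}.
\end{equation}
An unplayed action has index $+\infty$, and ties are broken in a fixed order.

\textbf{Convergence criterion.}
The policy is fixed during an episode, so an exploratory action is repeated whenever its state is revisited. Its estimate then need not approach $Q^*$. For instance, with a single state, $\hQ_t(s,a)$ tends to the value of always playing $a$. This discrepancy is harmless. We ask instead whether the greedy policy becomes optimal and $\max_a\hQ_t(s,a)\to V^*(s)$. We also consider the regret $\mathrm{Reg}_T$, defined as $\sum_{t\le T}(V^*-V^{\pi_t})$ averaged over the initial state.

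\subsection{Related work}
The closest work is that of \citet{dong2022}. Their analysis proceeds by backward induction over the feed-forward structure of the optimal policy, as \citet{wang2022} did for Monte Carlo control with exploring starts. An irreducible MDP with two or more states has no such structure.

For UCT on trees, \citet{shah2022} explain a gap in the original analysis and prove rates for a polynomial bonus. \citet{coquelin2007} and \citet{orseau2024} show that the initial phase can be extremely long. Graph search methods with guarantees use Bellman-type backups \citep{leurent2020}, or merge states only at equal depth and use a polynomial bonus \citep{tran2026}. We keep the plain averages and the logarithmic bonus, and we allow cycles.

Convergence proofs for Monte Carlo policy iteration on MDPs with cycles rely on uniform updating of the states \citep{tsitsiklis2002,liu2021}, or on lookahead in the improvement step \citep{winnicki2023}. MC-UCB has neither feature. Our proof relies on the imbalance between its update rates.

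Several of our tools are classical. We use policy improvement \citep{howard1960}, fluid limits in the style of queueing theory \citep{dai1995}, and a change of measure in the spirit of \citet{lai1985}. The nearly monotone threshold in Section~\ref{sec:mechanism} resembles the prevailing charge of \citet{weber1992}. Our counterexample is a statistical relative of the graph history interaction problem in game search \citep{kishimoto2004}.

\section{Convergence vs. failure in episodic MDPs}
This section compares two kinds of environment and establishes two findings:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If every policy connects all states, MC-UCB eventually corrects every mistake.
\item If some states are reached only by exploration, exploration at one state can permanently hide a good action at another.
\end{enumerate}

\subsection{MC-UCB converges on irreducible MDPs}
\begin{assumption}\label{ass:main}
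(Irreducibility.) Under every $\pi\in\Pi$, every state is reached from every other state with positive probability. (No ties.) $Q^\pi(s,a)\ne V^\pi(s)$ for all $\pi\in\Pi$, $s\in\cS$ and $a\ne\pi(s)$.
\end{assumption}
Irreducibility holds when all transition probabilities are positive. For fixed $P$, each tie is a linear equation in $r$ in which $r(s,a)$ has coefficient one. Assumption~\ref{ass:main} therefore holds for Lebesgue-almost every $(P,r)$. It implies that the optimal policy $\pi^*$ is unique.

\begin{theorem}[Almost sure convergence]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\theta>0$. There is a constant $C$, depending only on the MDP and $\theta$, such that almost surely:
\begin{itemize}
\item[(i)] $\#\{t\le T:\pi_t\ne\pi^*\}\le C\ln T$ for all large $T$. In particular, $\mathrm{Reg}_T=O(\ln T)$.
\item[(ii)] For every $s$, $\hQ_t(s,\pi^*(s))\to V^*(s)$, and $\limsup_t\hQ_t(s,a)<V^*(s)$ for $a\ne\pi^*(s)$. In particular, the greedy policy is eventually $\pi^*$.
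\end{itemize}
\end{theorem}
The theorem needs no exploring starts, no discounting of old data, and no lower bound on $\theta$ or $\sigma$ beyond positivity. Section~\ref{sec:mechanism} outlines the argument, and Appendix~\ref{app:main} contains the proof.

\subsection{Rarely visited states can trap MC-UCB}
Consider the MDP $M_0$ of Table~\ref{tab:mdp}. Its optimal policy plays $\Go$ at states $1,2,3$ and $\Stop$ at state $4$, so $V^*\equiv3$. It has no ties, but it is not irreducible.

\begin{table}[h]
\centering
\caption{The MDP $M_0$. Episodes start at state $1$ or state $4$ with equal probability.}\label{tab:mdp}
\smallskip
\begin{tabular}{lcccc}
\toprule
State & $1$ & $2$ & $3$ & $4$\\
\midrule
Mean reward of $\Stop$, which ends the episode & $2$ & $1$ & $0$ & $3$\\
Mean reward of $\Go$ & $0$ & $0$ & $0$ & $-1$\\
Next state after $\Go$ & $2$ & $3$ & $4$ & $3$ or the end, equally likely\\
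\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Convergence to the wrong policy]\label{thm:fail}
For all $\theta>0$ and $\sigma>0$, MC-UCB on $M_0$ satisfies, with positive probability,
\[
\hQ_t(1,\Stop)\to2,\qquad \hQ_t(1,\Go)\to1,\qquad N_t(1,\Go)=O(\ln t),
\]
although $Q^*(1,\Go)=3$. Consequently, $\liminf_T\E[\mathrm{Reg}_T]/T>0$.
\end{theorem}
Once states $1$ and $2$ prefer to stop, state $3$ is reached almost only when state $4$ is exploring. In those episodes, $\Go$ at state $3$ enters a costly loop, so state $3$ also learns to stop. This confirms the choices at states $1$ and $2$. Every action is still played infinitely often, but escape requires states $2$ and $3$ to explore in the same episode. Appendix~\ref{app:fail} shows that, with positive probability, this happens only finitely often.

\section{Behind the convergence: MC-UCB as policy iteration}\label{sec:mechanism}
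Assumption~\ref{ass:main} is in force throughout this section. Given $\pi$, call a pair $(s,b)$ with $b\ne\pi(s)$ \emph{improving} if $Q^\pi(s,b)>V^\pi(s)$, and \emph{worsening} otherwise. For $\rho\in\Pi$ with transition matrix $P^\rho$,
\[
V^\rho-V^\pi=(I-P^\rho)^{-1}\big(Q^\pi(\cdot,\rho(\cdot))-V^\pi\big),
\]
and all entries of $(I-P^\rho)^{-1}$ are positive. Hence there is $\delta\in(0,1]$ such that, for all $\rho\ne\pi$ and at every state,
\begin{equation}\label{eq:delta}
\begin{aligned}
V^\rho&\ge V^\pi+\delta&&\text{if all deviations of $\rho$ from $\pi$ are improving},\\
V^\rho&\le V^\pi-\delta&&\text{if all of them are worsening}.
\end{aligned}
\end{equation}
The only policy without an improving pair is $\pi^*$.

\textbf{Dominant policies.}
Let $m_t^\pi=\#\{u<t:\pi_u\ne\pi\}$ and $\tau_j^\pi=\inf\{t\ge2^j:\pi_t=\pi\}$. We say that $\pi$ is \emph{$\epsilon$-dominant at scale $j$} if $\tau_j^\pi<\infty$ and $m^\pi_{\tau_j^\pi}\le\epsilon\tau_j^\pi$. Let $\chi_j^\pi$ be the first time after $\tau_j^\pi$ at which a pair that is improving for $\pi$ is selected. We omit the superscript when $\pi$ is fixed.

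\begin{proposition}[Some policy dominates]\label{prop:settle}
For every $\epsilon\in(0,1)$, almost surely some policy is $\epsilon$-dominant at infinitely many scales.
\end{proposition}
The index of an unselected action can only drift upward, and it does so very slowly. As a result, the second-largest index at each state is almost constant over long periods, and acts as a threshold. An action is abandoned only if its returns fall below the threshold, and its successor lasts only if its returns do not. Each lasting switch is therefore a policy improvement. The main difficulty is to exclude rapid coordinated switching at several states, which we do in Lemma~\ref{lem:fluid}.

\begin{proposition}[Worsening actions do not end dominance]\label{prop:persist}
There are constants $\epsilon_0\in(0,1)$ and $C_1\ge1$ such that almost surely, for all large $j$, every $\pi$ that is $\epsilon_0$-dominant at scale $j$ satisfies
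\[
m_t\le C_1(m_{\tau_j}+\ln t)\qquad\text{for all finite }t\in[\tau_j,\chi_j].
\]
\end{proposition}

\begin{proposition}[Dominant policies are improved]\label{prop:improve}
There is $\epsilon\in(0,\epsilon_0]$ for which the following holds almost surely. If $\pi\ne\pi^*$ is $\epsilon$-dominant at infinitely many scales, then so is some $\pi'$ with $V^{\pi'}\ge V^\pi+\delta$.
\end{proposition}
An improving action that is tried on its own takes over with probability bounded away from zero. The danger is that it is only ever tried while another state is exploring, which depresses its returns. We use the reward noise to rule out this synchronization. Since $\Pi$ is finite, $\pi^*$ eventually dominates, and Proposition~\ref{prop:persist} makes its dominance permanent.

\section{Discussion}
MC-UCB is consistent on almost every MDP, but not on all of them. The two behaviors are close to each other: adding any sufficiently small positive probability of a jump to a uniformly random state makes $M_0$ satisfy Assumption~\ref{ass:main}. Our guarantee is asymptotic and pathwise. It does not bound the time at which $\pi^*$ takes over, or the order of the expected regret. The proofs use first-visit returns, and they use both the bounded density and the full support of Gaussian noise. We leave open the cases of every-visit returns, discrete rewards and ties. It would also be interesting to know whether irreducibility can be replaced by an initial distribution with full support.

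\appendix
\section{Theoretical analysis of irreducible MDPs}\label{app:main}

This appendix proves Propositions~\ref{prop:settle}--\ref{prop:improve} and Theorem~\ref{thm:main}, under Assumption~\ref{ass:main}.

\noindent\textbf{Notation.}
Let $\cF_t$ be the history before episode $t$. We generate an independent episode for every $(t,\pi)$ and reveal the one indexed by $(t,\pi_t)$. Let $J=|\cS||\cA|$ and $\bar V=\max_{\pi,s}|V^\pi(s)|$. Let $d^\pi(s)$ be the probability that an episode under $\pi$ visits $s$. Let $p>0$ be the minimum over $\pi$ of the probability that an episode visits every state. Named constants are deterministic and may depend on the MDP and $\theta$. In almost sure statements, the meaning of ``large'' and the $O(\cdot)$ terms may depend on the sample path.

\noindent\textbf{Limit theorems.}
We use three standard results; see \citet[Chapter 2]{hall1980}. By the \emph{strong law}, a sum of $n$ martingale differences with uniformly bounded second moments is almost surely $o(n^{2/3})$. By the \emph{conditional Borel--Cantelli lemma}, for $A_t\in\cF_{t+1}$, the sums $\sum_{t\le T}\mathbf 1_{A_t}$ and $\sum_{t\le T}\PP(A_t\mid\cF_t)$ almost surely either both stay bounded or have ratio tending to one. By \emph{L\'evy's zero--one law}, $\PP(A\mid\cF_t)\to\mathbf 1_A$ almost surely for $A\in\cF_\infty$.

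\noindent\textbf{Returns.}
The following two properties are used throughout.
\begin{itemize}[leftmargin=3em]
\item[(R1)] Given $\cF_t$ and $I_t(s)=1$, $G_t(s)$ has the law of a return from $s$ under $\pi_t$, with mean $V^{\pi_t}(s)$. This is the strong Markov property. Episode lengths have geometric tails, so these finitely many laws have exponential tails.
\item[(R2)] Given the states and actions of an episode, the returns of its visited states form a nondegenerate Gaussian vector. Each coordinate has conditional density at most $1/\sigma$ given the others. To see this, list the returns in order of first visit and append a zero. Consecutive differences are independent Gaussians with variance at least $\sigma^2$, so each conditional variance is at least $\sigma^2/2$.
\end{itemize}

\noindent\textbf{Index updates.}
Let $t\le u$, $N_t(s,a)\ge1$ and $N_t(s)\ge3$. Suppose that $(s,a)$ is played $k$ times in $[t,u)$. By \eqref{eq:alg},
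\begin{equation}\label{eq:played}
\begin{gathered}
N_u(s,a)U_u(s,a)-N_t(s,a)U_t(s,a)=\sum_{i=t}^{u-1}I_i(s,a)G_i(s)+\beta,\\
0\le\beta\le\theta k\sqrt{\frac{\ln u}{N_u(s,a)}}+\frac{\theta\,(N_u(s)-N_t(s))}{\sqrt{N_t(s)}}.
\end{gathered}
\end{equation}
Here $\beta$ is the increment of $\theta\sqrt{N(s,a)\ln N(s)}$, and the bound follows by changing one factor at a time. If $k=0$, then
\begin{equation}\label{eq:idle}
0\le U_u(s,a)-U_t(s,a)\le\theta\big(\sqrt{\ln N_u(s)}-\sqrt{\ln N_t(s)}\big)\le\frac{\theta\,(N_u(s)-N_t(s))}{N_t(s)\sqrt{\ln N_t(s)}}.
\end{equation}

\noindent\textbf{Regular times.}
Fix $\pi$ and $\eta\in(0,1)$. Time $t$ is \emph{$\eta$-regular} if, for all $s$, all $a$ and all $b\ne\pi(s)$,
\[
N_t(s,\pi(s))\ge\frac{pt}4,\quad 1\le N_t(s,b)\le\eta t,\quad |U_t(s,\pi(s))-V^\pi(s)|\le\eta,\quad |\hQ_t(s,a)|\le\bar V+1.
\]
Let $\nu_j$ be the first $t\ge\tau_j$ that is not $\eta$-regular, and let $\cW_j=\{t\in[\tau_j,\chi_j\wedge\nu_j):\pi_t=\pi\}$. For $\pi\ne\pi^*$, define the distance to an improving action by
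\[
D_t(s,b)=N_t(s,\pi(s))\big(U_t(s,\pi(s))-U_t(s,b)\big),\qquad D_t=\min_{(s,b)\text{ improving}}D_t(s,b),
\]
with $D_t=\infty$ if some pair is unplayed. Finally, a worsening pair $(s,b)$ is \emph{nearly tied} at $t$ if
\[
1\le N_t(s,b)\le\ln^2t\qquad\text{and}\qquad|U_t(s,b)-U_t(s,\pi(s))|\le(\ln^2t)/t.
\]

\subsection{Main results and proofs}

\subsubsection{Some policy dominates}
\begin{proof}[Proof of Proposition~\ref{prop:settle}]
Fix an integer $K\ge\max\{(16/\epsilon)^{|\Pi|},8/p\}$. We work on a sample path on which Lemma~\ref{lem:lln} and the countably many strong laws used below hold. We consider only times at which every pair has been played and every $N_t(s)\ge3$.

\textbf{Step 1: nearly constant thresholds.}
Fix $s$ and write $a=\pi_t(s)$. Define
\[
o_t(s)=\max_bU_{t+1}(s,b)-U_{t+1}(s,a)\ge0,\qquad\Psi_t(s)=\sum_{b\ne a}U_t(s,b).
\]
The overshoot $o_t(s)$ is zero unless $s$ \emph{switches} at $t$, meaning that $\pi_{t+1}(s)\ne a$. We have $\Psi_{t+1}(s)=\sum_{b\ne a}U_{t+1}(s,b)-o_t(s)$, so \eqref{eq:idle} gives
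\[
o_t(s)\le\Psi_t(s)-\Psi_{t+1}(s)+\theta|\cA|\big(\sqrt{\ln N_{t+1}(s)}-\sqrt{\ln N_t(s)}\big).
\]
The sample means are bounded, so $\Psi_t(s)$ is bounded below. Hence $\sum_{t\le T}o_t(s)=O(\sqrt{\ln T})$. There are of order $\ln T$ disjoint windows $[K^i,K^{i+1})$ before $T$. We can therefore find $t_n\to\infty$ such that, on the windows $[t_n,Kt_n)$,
\begin{equation}\label{eq:overshoot}
\sum_s\sum_{t_n\le t<Kt_n}o_t(s)\to0.
\end{equation}

Let $L_t(s)=\max_{b\ne a}U_t(s,b)$ be the second-largest index, and put $L'_t(s)=\max_{b\ne a}U_{t+1}(s,b)$. Then
\begin{equation}\label{eq:level}
L'_t(s)-o_t(s)\le L_{t+1}(s)\le L'_t(s).
\end{equation}
By \eqref{eq:idle} and \eqref{eq:overshoot}, $L_t(s)$ varies by $o(1)$ on the window. It is bounded below. It is also bounded above: $s$ is visited at least $t_n$ times in the window, so at some time the selected action has count at least $\sqrt{t_n}$, and hence bounded index. Along a subsequence, $L_t$ thus converges uniformly on the windows to some $L\in\R^\cS$.

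\textbf{Step 2: few switches.}
Fix a rational $\gamma>0$. A switch at $s$ with $t\,o_t(s)\le\gamma$ requires a visit to $s$, and confines $G_t(s)$ to an $\cF_t$-measurable interval of length at most $\gamma$. By (R2), it has conditional probability at most $\gamma/\sigma$. For large $n$, the window therefore contains at most $2\gamma Kt_n/\sigma$ such switches. By \eqref{eq:overshoot}, it contains $o(t_n)$ switches with $t\,o_t(s)>\gamma$. As $\gamma$ is arbitrary, the window contains $o(t_n)$ switches in total.

\textbf{Step 3: passage to continuous time.}
Let $Z_t(s)=N_t(s,a)(U_t(s,a)-L_t(s))\ge0$, still with $a=\pi_t(s)$. If $s$ is not visited, $Z_t(s)$ does not change. If it is, \eqref{eq:played} gives
\[
N_{t+1}(s,a)\big(U_{t+1}(s,a)-L'_t(s)\big)=Z_t(s)+G_t(s)-L_t(s)+\beta_t-N_{t+1}(s,a)\big(L'_t(s)-L_t(s)\big).
\]
Without a switch, the left side is $Z_{t+1}(s)$. With a switch, it lies in $[-t\,o_t(s),0]$, while $Z_{t+1}(s)\in[0,t\,o_t(s)]$ by \eqref{eq:level}. The last term is $o(1)$ by \eqref{eq:idle}, and $\sum_{t\le T}\beta_t=O(\sqrt{T\ln T})$ by \eqref{eq:played}. With $h_s(\pi)=d^\pi(s)(V^\pi(s)-L(s))$, we obtain
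\[
Z_{t+1}(s)-Z_t(s)=h_s(\pi_t)+\xi_t-L(s)\xi'_t+e_t,\qquad\sum_{t_n\le t<Kt_n}|e_t|=o(t_n).
\]
Here $\xi_t=I_t(s)G_t(s)-d^{\pi_t}(s)V^{\pi_t}(s)$ and $\xi'_t=I_t(s)-d^{\pi_t}(s)$ are martingale differences with bounded conditional fourth moments.

Fix an integer $k$, and cut the window at the multiples of $k$ and wherever the policy changes. The absolute value of the sum of $\xi_t$ over a block of length $k$ has conditional mean $O(\sqrt k)$. By the strong law, these absolute values total $O(t_n/\sqrt k)$ over the window, with a constant independent of $k$. By Step~2, the blocks that are split or incomplete contain $o(t_n)$ episodes. Since $\sum_{t\le T}\xi_t^2=O(T)$, the Cauchy--Schwarz inequality shows that $\sum|\xi_t|$ over these episodes is $o(t_n)$. The same bounds hold for $\xi'_t$. If $k=k_n\to\infty$ slowly enough, the absolute noise sums over all pieces therefore total $o(t_n)$.

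Replace $Z_{t+1}(s)$ by zero whenever $s$ switches at $t$. By \eqref{eq:overshoot}, these changes total $o(t_n)$. Interpolate $Z$ linearly between the cut points, and divide both time and $Z$ by $t_n$. This gives paths on $[1,K]$, in the sense of Lemma~\ref{lem:fluid}, whose errors tend to zero.

\textbf{Step 4: dominance.}
By Lemma~\ref{lem:fluid}, along a subsequence the value vector of the policy converges in measure on $[1,K]$ to a nondecreasing function. This function takes at most $|\Pi|$ values, so it is constant on an interval $(x,16x/\epsilon)$. Distinct policies have distinct value vectors, because there are no ties. Hence a single policy $\pi$ is used in all but $o(t_n)$ of the episodes between $xt_n$ and $16xt_n/\epsilon$. Choose $j$ with $4xt_n/\epsilon\le2^j<8xt_n/\epsilon$. For large $n$ we have $\tau_j<16xt_n/\epsilon$ and $m_{\tau_j}\le xt_n+o(t_n)\le\epsilon\tau_j$.
\end{proof}

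\subsubsection{Worsening actions do not end dominance}
\begin{proof}[Proof of Proposition~\ref{prop:persist}]
Let $\epsilon_0=\epsilon(\delta/4)/(2C_1)$, with $\epsilon(\cdot)$ from Lemma~\ref{lem:lln} and $C_1$ chosen below. We use induction on $t$. The case $t=\tau_j$ is trivial. If the bound holds on $[\tau_j,t)$ and $j$ is large, then all times in this range are $(\delta/4)$-regular by Lemma~\ref{lem:lln}(iii).

Let $b\ne\pi(s)$. If $b$ is not selected at $s$ during $[\tau_j,t)$, then $N_t(s,b)\le m_{\tau_j}$. Otherwise, let $u$ be the last such time and put $n=N_u(s,b)$. At most $m_{\tau_j}$ of these $n$ plays precede $\tau_j$. The others precede $\chi_j$, so their returns have conditional mean at most $V^\pi(s)-\delta$ by \eqref{eq:delta}. Since $U_u(s,b)\ge U_u(s,\pi(s))$, Lemma~\ref{lem:lln}(i) gives
\[
n\Big(V^\pi(s)-\frac\delta4\Big)\le nU_u(s,b)\le n\big(V^\pi(s)-\delta\big)+(2\bar V+1)m_{\tau_j}+\frac{n\delta}4+\theta\sqrt{n\ln t}.
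\]
In both cases $N_t(s,b)\le C(m_{\tau_j}+\ln t)$, where $C\ge1$ depends only on $\bar V$, $\delta$ and $\theta$. By Lemma~\ref{lem:lln}(ii), $m_t\le(2/p)\sum_s\sum_{b\ne\pi(s)}N_t(s,b)$. The induction closes with $C_1=2JC/p$.
\end{proof}

\subsubsection{Dominant policies are improved}
\begin{proof}[Proof of Proposition~\ref{prop:improve}]
Fix $\pi\ne\pi^*$. All constants can be chosen uniformly over the finite set $\Pi$. Take $c,C_2,C_3,\eta_1$ from Lemma~\ref{lem:burst}, and put $\lambda=\min\{c/2,1/(4C_3)\}$. Take $\eta_2$ and $C_4$ from Lemma~\ref{lem:close} for this $\lambda$. Set
\[
\eta=\min\{\eta_1,\eta_2,\delta/8\},\qquad\epsilon=\min\{\epsilon_0,\epsilon(\eta)/(2C_1)\},
\]
and choose $M\ge C_3$ with $C_2C_4e^{-\lambda M}\le1/4$.

Let $B_j$ be the union of two events. The first is that $\pi$ is $\epsilon$-dominant at scale $j$ and $\chi_j\ge\nu_j$. The second is that a worsening pair is nearly tied at a time in the set $\cT_j$ of Lemma~\ref{lem:tie}. Almost surely, only finitely many $B_j$ occur. For the first event, $\chi_j$ is finite by Lemma~\ref{lem:lln}(i), and for large $j$ all times in $[\tau_j,\chi_j]$ are $\eta$-regular by Proposition~\ref{prop:persist} and Lemma~\ref{lem:lln}(iii). For the second, apply Lemma~\ref{lem:tie} and the Borel--Cantelli lemma.

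Let $j$ be large, and condition on $\cF_{\tau_j}$ on the event that $\pi$ is $\epsilon$-dominant at scale $j$. Put $\Sigma=\sum_{t\in\cW_j}e^{-\lambda D_t}$. By Lemmas~\ref{lem:burst} and~\ref{lem:close}, the probability that $\cE_t$ fails at some $t\in\cW_j$ with $D_t>M$ is at most
\[
C_2e^{-\lambda M}\,\E[\Sigma\mid\cF_{\tau_j}]+C_2\sum_{t\ge2^j}e^{-ct}\le\frac14+o(1).
\]
By Markov's inequality, $\Sigma>2^{j/4}$ has probability $o(1)$.

Suppose that neither of these events occurs, and that $B_j$ does not occur. We claim that $D_t\le M$ for some $t\in\cW_j$. If not, apply Lemma~\ref{lem:burst} to $t=\max\cW_j$. It shows that $D_t\le C_3\ln t$ and that a worsening pair is nearly tied at $t$. The number of $u\in[\tau_j,t]$ with $\pi_u=\pi$ and $D_u\le C_3\ln u$ is at most $t^{\lambda C_3}\Sigma\le\sqrt t$. Thus $t\in\cT_j$, so $B_j$ occurs, a contradiction.

With conditional probability at least $1/2$, then, either $B_j$ occurs or $D_t\le M$ for some $t\in\cW_j$. Apply Lemma~\ref{lem:takeover} at the first such $t$, and let $q$ be its constant. Let $S_j$ be the event that some $\pi'$ with $V^{\pi'}\ge V^\pi+\delta$ is $\epsilon$-dominant at a scale at least $j$. We have shown that
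\[
\PP(S_j\cup B_j\mid\cF_{\tau_j})\ge q/4\qquad\text{whenever $\pi$ is $\epsilon$-dominant at scale $j$}.
\]
Let $A_k=\bigcup_{j\ge k}(S_j\cup B_j)$. If $\pi$ is $\epsilon$-dominant at infinitely many scales, then $\limsup_t\PP(A_k\mid\cF_t)\ge q/4$. By L\'evy's zero--one law, every $A_k$ then occurs almost surely. Only finitely many $B_j$ occur, so infinitely many $S_j$ do. Since $\Pi$ is finite, one policy $\pi'$ accounts for infinitely many scales.
\end{proof}

\subsubsection{Convergence to the optimal policy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon$ from Proposition~\ref{prop:improve}. By Proposition~\ref{prop:settle}, the set of policies that are $\epsilon$-dominant at infinitely many scales is almost surely nonempty. By Proposition~\ref{prop:improve}, a member that maximizes $\sum_sV^\pi(s)$ must be $\pi^*$. This policy has no improving pair, so $\chi_j=\infty$. Proposition~\ref{prop:persist} gives (i) with $C=C_1+1$.

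By (i) and Lemma~\ref{lem:lln}(ii), all but a vanishing fraction of the plays of $(s,\pi^*(s))$ occur under $\pi^*$. Every play of another action occurs under a policy with value at most $V^*-\delta$, by \eqref{eq:delta}. Lemma~\ref{lem:lln}(i) now gives (ii).
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Laws of large numbers]\label{lem:lln}
There is a deterministic function $\epsilon:(0,1)\to(0,1)$ such that, almost surely:
\begin{itemize}
\item[(i)] For every pair, $N_t(s,a)\to\infty$ and $\hQ_t(s,a)-N_t(s,a)^{-1}\sum_{u<t}I_u(s,a)V^{\pi_u}(s)\to0$.
\item[(ii)] For every pair and all large $t$, $N_t(s,a)\ge(p/2)\,\#\{u<t:\pi_u(s)=a\}$.
\item[(iii)] For all $\pi$ and $\eta$, every large $t$ with $m_t^\pi\le\epsilon(\eta)t$ is $\eta$-regular.
\end{itemize}
\end{lemma}
\begin{proof}
For a pair that is played infinitely often, the second claim in (i) is the strong law along its plays, by (R1). The index of such a pair is $o(\sqrt{\ln N_t(s)})$. Every state is visited infinitely often. A pair played only finitely often would have index of order at least $\sqrt{\ln N_t(s)}$, so it would eventually be preferred to all pairs played infinitely often. This is impossible, which proves (i). Part (ii) is the conditional Borel--Cantelli lemma.

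For (iii), suppose that $m_t^\pi\le\epsilon t$ with $\epsilon\le1/4$. For large $t$, we have $N_t(s,\pi(s))\ge pt/4$ by (ii), and $N_t(s,b)\le\epsilon t$ for $b\ne\pi(s)$. By (i), $|U_t(s,\pi(s))-V^\pi(s)|\le8\bar V\epsilon/p+o(1)$ and $|\hQ_t(s,a)|\le\bar V+o(1)$. Take $\epsilon(\eta)=p\eta/(16(\bar V+1))$.
\end{proof}

The next lemma is deterministic. Fix $L\in\R^\cS$ and put $h_s(\pi)=d^\pi(s)(V^\pi(s)-L(s))$. A \emph{path} on a compact interval consists of a right-continuous map $x\mapsto\pi_x\in\Pi$ with finitely many jumps, and an absolutely continuous map $x\mapsto Z_x\in[0,\infty)^\cS$. We require that $Z_x(s)=0$ whenever $\pi_x(s)$ jumps at $x$. The \emph{error} of the path on a subinterval is the integral of $\sum_s|\dot Z_x(s)-h_s(\pi_x)|$ over it.

\begin{lemma}[Monotone limits]\label{lem:fluid}
Let $(\pi^n,Z^n)$ be paths on a fixed interval, with errors tending to zero. Along a subsequence, $x\mapsto V^{\pi^n_x}$ converges in measure to a function that is nondecreasing in every coordinate.
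\end{lemma}
\begin{proof}
We use induction on the size of a set $B\subseteq\cS$ outside which no action jumps. After passing to a subsequence, the actions outside $B$ do not depend on $n$. The case $B=\emptyset$ is then trivial. Let $B\ne\emptyset$, and let $h_0>0$ be a lower bound on all nonzero $|h_s(\pi)|$.

The increments of $Z^n$ are uniformly bounded. If a coordinate has minimum larger than one, we shift it to have minimum one, so we may assume that $Z^n$ is uniformly bounded. Each $Z^n$ is within $o(1)$ of a function with a fixed Lipschitz constant. Along a subsequence, $Z^n$ therefore converges uniformly to a Lipschitz function $Z$.

\textbf{Step 1: shape of the limit.}
Let $O$ be the relatively open set where $Z_x(s)>0$ for some $s\in B$. Near each point of $O$, some state of $B$ has no jump for large $n$, so the induction hypothesis applies there. By a diagonal argument, along a subsequence $V^{\pi^n}$ converges in measure on $O$ to a function $V$ that is nondecreasing on each component of $O$. The values $V^\pi$ form a finite set. Hence, almost everywhere on $O$,
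\begin{equation}\label{eq:sign}
\dot Z(s)\ge h_0\ \text{ if }V(s)>L(s),\quad\dot Z(s)=0\ \text{ if }V(s)=L(s),\quad\dot Z(s)\le-h_0\ \text{ if }V(s)<L(s).
\end{equation}
Let $s\in B$. Outside $O$, $\dot Z(s)=0$ almost everywhere. If $V(s)>L(s)$ at an interior point of a component, this persists to the right end of the component. Then $Z(s)$ increases up to that end, so the component extends to the end of the whole interval. We conclude that
\begin{equation}\label{eq:valley}
\text{for each }s\in B,\ Z(s)\text{ is nonincreasing up to some point and has slope at least }h_0\text{ after it.}
\end{equation}
In particular, the complement $I_0$ of $O$ is a closed interval, possibly empty or a single point.

\textbf{Step 2: growth propagates across scales.}
There is $\gamma\in(0,h_0]$ with the following property. For any path with jumps only in $B$, any $s\in B$, and any interval $[x,x+2y]$ with error at most $\gamma y$,
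\begin{equation}\label{eq:double}
Z_{x+y}(s)-Z_x(s)\ge h_0y/2\quad\Longrightarrow\quad Z_{x+2y}(s)-Z_{x+y}(s)\ge h_0y/2.
\end{equation}
Otherwise, take counterexamples with $\gamma\to0$, and rescale time and $Z$ so that $x=0$ and $y=1$. Step~1 applies to this sequence. Its limit increases by at least $h_0/2$ on $[0,1]$ and by at most $h_0/2$ on $[1,2]$, contradicting \eqref{eq:valley}.

\textbf{Step 3: no oscillation on $I_0$.}
Call $x$ \emph{good} for path $n$ if the error on $[x,x+y]$ is at most $\gamma y/2$ for every admissible $y>0$. By the one-sided Hardy--Littlewood maximal inequality, the other points have measure at most $2/\gamma$ times the total error. This tends to zero.

Suppose that $x$ is good and $h_s(\pi^n_x)>0$, where $s\in B$. For small $y$ the policy is constant on $[x,x+y]$, so $Z^n_{x+y}(s)-Z^n_x(s)\ge h_0y/2$. By \eqref{eq:double}, this inequality passes from $y$ to $2y$, and so holds for all admissible $y$. For a fixed interior point $x$ of $I_0$, this is possible for only finitely many $n$, because $Z(s)=0$ on $I_0$.

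By dominated convergence, the positive part of $h_s(\pi^n)$ tends to zero in $L^1(I_0)$. We also have $\int_{I_0}h_s(\pi^n_x)\,dx\to0$, so the negative part does too. Thus $V^{\pi^n}(s)\to L(s)$ in measure on $I_0$ for each $s\in B$.

\textbf{Step 4: monotonicity.}
If $I_0$ is empty, Step~1 proves the lemma. Otherwise, let $s\in B$. By \eqref{eq:valley}, $Z(s)$ is nonincreasing to the left of $I_0$ and nondecreasing to its right. By \eqref{eq:sign}, $V(s)\le L(s)$ on the left and $V(s)\ge L(s)$ on the right. Together with Steps~1 and~3, this shows that $V^{\pi^n}(s)$ has a nondecreasing limit.

For $s\notin B$, stopping the episode when it enters $B$ gives $V^{\pi^n_x}(s)=f(s)+\sum_{s'\in B}w(s,s')V^{\pi^n_x}(s')$. Here $f$ and the hitting probabilities $w\ge0$ depend only on the fixed actions outside $B$. These coordinates therefore have nondecreasing limits as well.
\end{proof}

In the remaining lemmas, $\pi\ne\pi^*$ is fixed and $v=V^\pi$. The thresholds implied by ``large'' are deterministic.

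\begin{lemma}[Excursions away from $\pi$]\label{lem:burst}
There are positive constants $c,C_2,C_3,\eta_1$ and events $\cE_t$ such that $\PP(\cE_t^c\mid\cF_t)\le C_2(e^{-cD_t}+e^{-ct})$ whenever $\pi_t=\pi$, and such that the following holds for $\eta\le\eta_1$ and large $j$. Suppose that $\chi_j<\nu_j$, that $t=\max\cW_j$, that $D_t\ge C_3$, and that $\cE_t$ occurs. Then $D_t\le C_3\ln t$, and some worsening pair is nearly tied at $t$.
\end{lemma}
\begin{proof}
Put $\kappa=p\delta/(32J)$, $C'=4(2\bar V+2+\theta)/p$ and $\ell=\min\{t,\lfloor D_t/(3C')\rfloor\}$. Let $\cE_t$ be the event that at least $p\ell/2$ of the episodes $t+1,\dots,t+\ell$ visit every state, and that
\[
\Big|\sum_{i=t}^{u-1}I_i(s,a)\big(G_i(s)-V^{\pi_i}(s)\big)\Big|\le\kappa\ell\qquad\text{for all pairs $(s,a)$ and all $u\in[t,t+\ell]$}.
\]
By (R1) and the maximal Chernoff bound for martingales, $\PP(\cE_t^c\mid\cF_t)$ decays exponentially in $\ell$. This gives $c$ and $C_2$.

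Now assume the hypotheses. If $C_3$ and $j$ are large enough, then $\ell\ge4J/p$. For $t\le u\le\chi_j\wedge(t+\ell)$, regularity, \eqref{eq:played} and \eqref{eq:idle} give
\begin{equation}\label{eq:move}
\begin{aligned}
U_u(s,\pi(s))&\ge U_t(s,\pi(s))-C'\ell/t,\\
U_u(s,b)&\le U_t(s,b)+C'\ell/t\quad\text{if $(s,b)$ is not played in $[t,u)$}.
\end{aligned}
\end{equation}
At time $t$, every improving action trails $\pi(s)$ by at least $D_t/t\ge3C'\ell/t$. Hence $\chi_j>t+\ell$. By the choice of $t$, each of the policies $\pi_{t+1},\dots,\pi_{t+\ell}$ differs from $\pi$, and only through worsening actions. Some worsening pair $(s,b)$ is therefore played at least $p\ell/(2J)$ times in these episodes. Let $u$ be the last of these plays, and let $k\ge p\ell/(4J)$ be the number of the earlier ones.

Write $z=U_t(s,\pi(s))\ge v(s)-\eta$. We have $U_t(s,b)\le z$, $U_u(s,b)\ge z-C'\ell/t$ and $N_u(s,b)\le2\eta t$. Hence
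\[
N_u(s,b)U_u(s,b)-N_t(s,b)U_t(s,b)\ge k(v(s)-\eta)-2\eta C'\ell.
\]
By \eqref{eq:delta} and \eqref{eq:played}, the left side is at most
\[
k(v(s)-\delta)+\kappa\ell+\theta k\sqrt{\ln(2t)/N_u(s,b)}+2\theta\ell/\sqrt{pt}.
\]
Choose $\eta_1$ with $\eta_1(1+8C'J/p)\le\delta/4$. Since $\ell\le4Jk/p$, both $\kappa\ell$ and, for large $t$, $2\theta\ell/\sqrt{pt}$ are at most $k\delta/8$. Comparing the two bounds gives
\[
N_u(s,b)\le(2\theta/\delta)^2\ln(2t).
\]
In particular, $N_t(s,b)\le\ln^2t$. Since $k\le N_u(s,b)$, the length $\ell$ is at most a constant times $\ln t$. Thus $\ell<t$, and $D_t\le C_3\ln t$ if $C_3$ is large enough. Finally, applying \eqref{eq:move} at the first play of $(s,b)$ after $t$ gives $0\le z-U_t(s,b)\le2C'\ell/t\le(\ln^2t)/t$.
\end{proof}

\begin{lemma}[Few close approaches]\label{lem:close}
For every $\lambda>0$ there are $\eta_2>0$ and $C_4$ such that, for $\eta\le\eta_2$ and large $j$,
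\[
\E\Big[\sum_{t\in\cW_j}e^{-\lambda D_t}\,\Big|\,\cF_{\tau_j}\Big]\le C_4\qquad\text{on }\{\tau_j<\infty\}.
\]
\end{lemma}
\begin{proof}
Let $G$ be a return from a state $s$ under a policy with no improving action. It is nonconstant and has mean at most $v(s)$, so $\E e^{-\lambda(G-v(s))}>1$ by Jensen's inequality. There are finitely many such laws. We can thus choose $H\ge1$, $\gamma\in(0,1)$ and $\eta_2\in(0,p/4]$ such that all of them satisfy
\begin{equation}\label{eq:jensen}
\E\min\{H,e^{-\lambda(G-v(s)+3\eta_2)}\}\ge1+\gamma.
\end{equation}
Fix an improving pair $(s,b)$. Put $a=\pi(s)$ and $F_t=\min\{H,e^{-\lambda D_t(s,b)}\}$, and let $\tau_j\le t<\chi_j\wedge\nu_j$.

If $\pi_t(s)\ne a$, then neither $a$ nor $b$ is played. Since $N_t(s,b)\le N_t(s,a)$, the bonus of $b$ grows at least as much as that of $a$. Hence $F_{t+1}\ge F_t$.

If $\pi_t(s)=a$, then $D_t(s,b)\ge0$. Suppose first that $D_t(s,b)\le\eta_2N_t(s,a)$, so that $U_t(s,b)\ge v(s)-2\eta_2$. When $s$ is visited and $j$ is large, \eqref{eq:played} and \eqref{eq:idle} give
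\[
D_{t+1}(s,b)\le D_t(s,b)+G_t(s)+\beta-U_t(s,b)\le D_t(s,b)+G_t(s)-v(s)+3\eta_2.
\]
By \eqref{eq:jensen}, $\E[F_{t+1}\mid\cF_t]\ge(1+p\gamma)F_t$. If instead $D_t(s,b)>\eta_2N_t(s,a)$, then $F_t\le e^{-\lambda\eta_2pt/4}$. In all cases,
\[
\E[F_{t+1}-F_t\mid\cF_t]\ge p\gamma\,e^{-\lambda D_t(s,b)}\mathbf 1\{\pi_t=\pi\}-2e^{-\lambda\eta_2pt/4}.
\]
Sum up to $\chi_j\wedge\nu_j$, use $0\le F_t\le H$, and then sum over the improving pairs. This gives the claim with $C_4=J(H+1)/(p\gamma)$.
\end{proof}

\begin{lemma}[Near ties avoid close approaches]\label{lem:tie}
Let $\cT_j$ consist of the times $t\ge\tau_j$ such that $\pi_t=\pi$, $D_t\le C_3\ln t$, and at most $\sqrt t$ times in $[\tau_j,t]$ have these two properties. The probability that a worsening pair is nearly tied at some time in $\cT_j$ is $O(2^{-j/3})$.
\end{lemma}
\begin{proof}
Fix a worsening pair $(s,b)$ and $n\ge1$. Let $G$ be the return recorded for this pair at its $n$th play. Let $\cG$ be generated by the history before that episode, its states and actions, its other first-visit returns, and the episodes generated for all later $(t,\rho)$. By (R2), $G$ has conditional density at most $1/\sigma$ given $\cG$.

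Consider the modified run in which $(s,b)$ is withdrawn after its $n$th play. Its policies, its counts, and the indices of all its other pairs are $\cG$-measurable. So is its version $\cT_j^{(n)}$ of $\cT_j$, because $D_t$ does not involve the returns of a worsening pair.

In the actual run, a selected action stays selected until it is played. If $t\in\cT_j$ and $N_t(s,b)=n$, then $b$ has therefore not been selected since its $n$th play. The two runs then agree through time $t$, and $t\in\cT_j^{(n)}$. A near tie at $t$ confines $G$ to a $\cG$-measurable interval of length $2n(\ln^2t)/t$.

The block $[2^i,2^{i+1})$ contains at most $2^{(i+1)/2}$ elements of $\cT_j^{(n)}$, and a near tie in this block requires $n\le(i+1)^2$. A union bound over pairs, $n$ and $t$ bounds the probability for the block by $O(i^62^{-i/2})$. Summing over $i\ge j$ proves the lemma.
\end{proof}

\begin{lemma}[An improving action takes over]\label{lem:takeover}
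For all $M>0$ and $\epsilon\in(0,1)$ there is $q\in(0,1]$ with the following property. Let $t$ be large and $(\delta/8)$-regular, with $\pi_t=\pi$ and $D_t\le M$. With probability at least $q$ given $\cF_t$, some $\pi'$ with $V^{\pi'}\ge v+\delta$ is $\epsilon$-dominant at a scale $j'$ with $2^{j'}\ge t$.
\end{lemma}
\begin{proof}
Let $(s,b)$ be an improving pair that attains $D_t$, and let $\pi'$ be $\pi$ with the action at $s$ replaced by $b$. By \eqref{eq:delta}, $V^{\pi'}\ge v+\delta$. At time $t$, the index of $b$ trails the largest index at $s$ by at most $4M/(pt)$, and every bonus is at most $2\bar V+2$.

\textbf{Step 1: reaching $\pi'$.}
Put $R=2\bar V+7+8M/p$. Until $b$ is selected, require each episode to visit every state, with
\[
G(s)\le v(s)-R,\qquad G(s')\in[v(s')+2,\,v(s')+3]\quad\text{for }s'\ne s.
\]
By (R2) and the finiteness of $\Pi$, each requirement has conditional probability bounded below by a positive constant.

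Over $|\cA|$ episodes, unplayed indices move by $o(1/t)$, by \eqref{eq:idle}. At $s'\ne s$, each required episode raises the index of $\pi(s')$ by an amount of order exactly $1/t$, so this action remains selected. At $s$, the selected action has index at least $v(s)-2$, and the term $\beta$ in \eqref{eq:played} is at most $2\bar V+3$. Its index thus falls by at least $(R-2\bar V-5)/(2t)=(1+4M/p)/t$, and then stays below that of $b$. Hence $\pi_{t'}=\pi'$ at some $t'\le t+|\cA|$. At that time, all indices at each state $s'$ are at most $v(s')+\delta/4$.

\textbf{Step 2: keeping $\pi'$.}
Consider the independent episodes generated for $(u,\pi')$, $u\ge t'$. Require that, for every state $s'$ and every $k$, the first $k$ returns from $s'$ sum to at least $k(v(s')+\delta/2)$. This event has a positive probability that does not depend on $t'$. Indeed, by the strong law there is an integer $k_0$ such that, with probability at least $1/2$, none of these inequalities fails by more than $k_0$. It then suffices to precede this event by $k_0$ episodes that visit every state and have all returns at least $v+2$.

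Work on this event. Fix $s'$, and write $N=N_{t'}(s')\ge pt/4$ and $z=U_{t'}(s',\pi'(s'))\le v(s')+\delta/4$. As long as the policy is $\pi'$, after $k\ge1$ further visits to $s'$ we have, by \eqref{eq:played} and \eqref{eq:idle},
\[
U(s',\pi'(s'))\ge z+\frac{\delta k}{4(N+k)},\qquad U(s',a)\le z+\frac{\theta k}{N\sqrt{\ln N}}\quad\text{for }a\ne\pi'(s').
\]
For large $t$, the first bound exceeds the second whenever $N+k\le2t'/\epsilon$. The policy therefore equals $\pi'$ throughout $[t',2t'/\epsilon]$. Choosing $2^{j'}\in[t'/\epsilon,2t'/\epsilon]$ completes the proof.
\end{proof}

\section{Theoretical analysis of the counterexample}\label{app:fail}

This appendix proves Theorem~\ref{thm:fail}. Properties (R1) and (R2) do not use irreducibility, so they hold for $M_0$.

\subsection{Main result and proof}
\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Call an episode a \emph{crossing} if it plays $\Go$ at both states $2$ and $3$. A crossing starts at $1$ and visits all four states. We first alter the returns of crossings, and then show that the alteration is needed only finitely often.

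\textbf{Step 1: a modified law.}
Let $\Lambda$ be the law of a return from state $3$ when states $3$ and $4$ both play $\Go$. Its mean is $-2$. Define $\widetilde\PP$ by running MC-UCB as usual, except that the four returns of a crossing are drawn independently as follows. We draw $G(1)$ and $G(2)$ from $\cN(0,2\sigma^2)$, $G(3)$ from $\Lambda$, and $G(4)$ from its usual law under $\pi_t$. The returns of a crossing have a positive density on $\R^4$ under both $\PP$ and $\widetilde\PP$.

Under $\widetilde\PP$, the returns of $\Go$ have the following laws or conditional means.
\begin{itemize}[leftmargin=*]
\item At state $1$, the mean is $1$ if $\pi_t(2)=\Stop$, and $0$ otherwise.
\item At state $2$, the law is always $\cN(0,2\sigma^2)$.
\item At state $3$, the law is always $\Lambda$, since a play outside a crossing requires $\pi_t(4)=\Go$.
\item At state $4$, the mean is $-1$ if $\pi_t(3)=\Stop$, and $-2$ otherwise.
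\end{itemize}
Whether an episode plays $(2,\Go)$ or $(3,\Go)$ is decided before the corresponding return is generated. When it plays both, the two returns are independent. The returns of these two pairs therefore form two independent i.i.d.\ sequences. The argument for Lemma~\ref{lem:lln}(i), applied to states $1$, $4$, $2$ and $3$ in turn, shows that every pair is played infinitely often. Steps~2 and~3 hold $\widetilde\PP$-almost surely.

\textbf{Step 2: visit counts.}
At every state, the mean of $\Go$ is at least one below that of $\Stop$. Lemma~\ref{lem:two}(i) thus applies to all four states. Since $N_t(1)$ and $N_t(4)$ are of order $t$, both $N_t(2)=N_t(1,\Go)$ and $N_t(4,\Go)$ are of order $\ln t$. Hence $N_t(2,\Go)=O(\ln\ln t)$. An episode that starts at $4$ and plays $\Go$ reaches $3$ with probability $1/2$, so
\[
N_t(3)=\tfrac12N_t(4,\Go)+O((\ln t)^{2/3}),\qquad N_t(3,\Go)=O(\ln\ln t).
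\]
For the same reason, the conditional Borel--Cantelli lemma shows that $(4,\Go)$ is played only $O(\ln\ln t)$ times while $\Go$ is selected at $3$.

The first $n$ returns of $(1,\Go)$ thus have average $1+O(n^{-1/3})$, and those of $(4,\Go)$ have average $-1+O(n^{-1/3})$. The gaps to $\Stop$ are $1$ and $4$. By Lemma~\ref{lem:two}(ii), $N_t(2)$ and $N_t(3)$ equal $\theta^2\ln t$ and $(\theta^2/32)\ln t$, up to a relative error $O((\ln t)^{-1/3})$. Therefore
\begin{equation}\label{eq:clocks}
\ln N_t(2)-\ln N_t(3)=\ln32+O(N_t(2)^{-1/3}).
\end{equation}
The three properties displayed in the theorem also hold $\widetilde\PP$-almost surely.

\textbf{Step 3: finitely many crossings.}
Let $\bar g_n(s)$ be the average of the first $n$ returns of $(s,\Go)$, and put
\[
X_n=n(1-\bar g_n(2))^2/\theta^2,\qquad Y_m=m\,\bar g_m(3)^2/\theta^2.
\]
Suppose that episode $t$ is a crossing and $N_t(2)\in[e^i,e^{i+1})$, with $i$ large. Apply Lemma~\ref{lem:two}(iii) at states $2$ and $3$, and use \eqref{eq:clocks}. This gives
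\begin{equation}\label{eq:coincide}
|X_n-Y_m-\ln32|\le e^{-i/5}\qquad\text{for some }n,m\le(i+1)^2.
\end{equation}
The variable $X_n$ is the square of a Gaussian with variance $2\sigma^2/\theta^2$. It falls in any interval of length $y$ with probability $O(\sqrt y)$, uniformly in $n$, and it is independent of $Y_m$. The event \eqref{eq:coincide} thus has probability $O(i^4e^{-i/10})$. This is summable in $i$, so there are only finitely many crossings.

\textbf{Step 4: return to the true law.}
Let $A_T$ be the event that the three displayed properties hold and no crossing occurs after episode $T$. By Steps~2 and~3, $\widetilde\PP(A_T)>0$ for some $T$. The visits and returns of the first $T$ episodes have equivalent laws under $\PP$ and $\widetilde\PP$. Given these data, the two processes have the same law until the next crossing. Hence $\PP(A_T)>0$.

State $1$ is visited with probability $1/2$ in every episode. On $A_T$, it therefore selects $\Go$ in only $O(\ln t)$ of the first $t$ episodes, almost surely. Every other episode contributes at least $1/2$ to the regret. Fatou's lemma gives the last claim.
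\end{proof}

\subsection{Auxiliary lemma}
\begin{lemma}[A state with two actions]\label{lem:two}
Consider a state at which $\Stop$ and $\Go$ are both played infinitely often under \eqref{eq:alg}. Suppose that the first $n$ returns of $\Stop$ have average $\mu+O(n^{-1/3})$. Suppose that the averages $\bar g_n$ for $\Go$ are bounded, with $\limsup_n\bar g_n<\mu$. Let $n_k$ be the number of plays of $\Go$ in the first $k$ visits. Then:
\begin{itemize}
\item[(i)] $n_k=\Theta(\ln k)$.
\item[(ii)] If $\bar g_n=\mu-\Delta+O(n^{-1/3})$, then $n_k=(\theta/\Delta)^2\ln k+O((\ln k)^{2/3})$.
\item[(iii)] If $k$ is large and $\Go$ is selected after $k$ visits, then $|\ln k-n(\mu-\bar g_n)^2/\theta^2|\le k^{-1/4}$ for some $n\le\ln^2k$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the last play of $\Go$ among the first $k$ visits. With $n=n_k-1$, comparing the two indices gives
\[
\theta\sqrt{(\ln k)/n}\ge\mu-\bar g_n-o(1).
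\]
Thus $n_k=O(\ln k)$. The index of $\Stop$ after $k$ visits is then $\mu+O(k^{-1/3})$, so the $o(1)$ term above is $O(n^{-1/3})$. The last play of $\Stop$ among the first $k$ visits occurs within $O(\ln k)$ visits of $k$. At that time $\Go$ has some count $n'\le n_k$, and
\[
\theta\sqrt{\ln(k/2)/n'}\le\mu-\bar g_{n'}+O(k^{-1/3}).
\]
These two inequalities give (i) and (ii).

For (iii), let visit $k'\le k$ be the last play of $\Stop$, and put $n=n_{k'}$. Then $\Stop$ is selected after $k'-1$ visits and $\Go$ is selected after $k'$ visits, while $\Go$ has count $n$ at both times. Since $k-k'=O(\ln k)$, the two comparisons give $\theta\sqrt{(\ln k)/n}=\mu-\bar g_n+O(k^{-1/3})$. Squaring and using $n=O(\ln k)$ proves the claim.
\end{proof}

\end{document}
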